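# Depth-First Augmenting Paths with Irrational Data: Termination Is Undecidable When Jobs Take Turns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dean, Goemans and Immorlica proved that two algorithms terminate on all real-valued data: the Gale-Shapley algorithm for stable allocation, and the Ford-Fulkerson algorithm with depth-first search. The first may serve its jobs in any order, while the second exhausts one job (an edge out of the source) before starting the next. This paper asks what happens to the second algorithm when jobs take turns. We show that it can run forever, and that it is undecidable whether it does. This holds for two alternating jobs in a fixed graph with fixed adjacency lists, where all capacities are integers except one, which may be any prescribed irrational number in $(0,1)$. Undecidability extends to bipartite assignment instances and, when the irrational capacity is $(\sqrt5-1)/2$, to the rule that serves the job with the largest remaining load. We also determine exactly which schedules of jobs guarantee termination on every network.

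## 1 Introduction

The Ford-Fulkerson (FF) algorithm [7] gives a simple way to assign divisible jobs to machines. Pick a job with unassigned load, find an augmenting path from it to a machine with spare capacity, and send as much as the path allows. The same description fits any maximum flow problem if we regard the edges leaving the source as the jobs.

With irrational capacities, badly chosen paths can keep the FF algorithm running forever [7, 13]. Dean, Goemans and Immorlica [3] showed that depth-first search (DFS) avoids this. They also showed that the closely related Gale-Shapley (GS) algorithm for stable allocation always terminates. In both algorithms each node follows a fixed list of preferences, but the two guarantees differ in one respect. The GS algorithm may select *any* unsaturated job in each iteration, whereas a DFS from the source stays with one job until nothing more can be done for it. Does the DFS guarantee also hold for any order of the jobs? For instance, may we keep the jobs in a queue and give each one augmentation per turn?

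Our main result is that the guarantee fails, and that no algorithm can recognize the instances on which it fails. There is a fixed graph, with two jobs and fixed adjacency lists, on which DFS with alternating jobs simulates a universal computer. One capacity is an arbitrary irrational number in $(0,1)$, and the others are integers determined by the computer's input. The FF algorithm terminates if and only if the computer halts. When it does not halt, the flow can converge to an arbitrarily small fraction of the maximum. Neither the second job nor the irrational capacity can be dispensed with. Throughout, arithmetic is exact and the adjacency lists are part of the instance.

The construction adapts to any fixed bound on the number of consecutive turns a job may take. This lets us characterize the schedules that always lead to termination. With two jobs, they are exactly those containing arbitrarily long stretches devoted to a single job. For the irrational capacity $(\sqrt5-1)/2$, we also prove undecidability when the job with the largest remaining load is served, and for the question of whether *all* orders of the jobs terminate on a given instance.

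Earlier work on termination has mostly concerned sufficient conditions and individual counterexamples. Shortest paths give a polynomial bound [5]. Tucker [12] proved termination for "consistent" labeling procedures, and Megiddo and Galil [8] bounded their number of augmentations in terms of the graph alone. Queyranne [11] showed that widest paths can produce an infinite run, although the flow value then converges to the maximum. Closest to our construction is that of Backman and Huynh [2], in which an adversary who picks entire paths makes the FF algorithm perform the Euclidean algorithm. We borrow their idea of using the Euclidean algorithm to produce ever smaller amounts of flow. We also use the familiar idea from Petri nets that priorities provide a test for zero (see [10]).

Computation has been embedded in optimization algorithms before. Disser and Skutella [4] embedded NP problems in the simplex and successive shortest path algorithms, and Fearnley and Savani [6] embedded PSPACE problems in the simplex algorithm. Those runs are finite. We know of no earlier undecidability result for a maximum flow algorithm.

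Section 2 defines the algorithm and proves the positive half of the characterization of schedules. Section 3 develops the simulation. Section 4 completes the characterization and treats the other selection rules and bipartite instances.

## 2 The DFS Algorithm with Several Jobs

A network has a source $s$, a sink $t$, and nonnegative real capacities. No edge enters $s$. The edges leaving $s$ are numbered $1,\dots,k$ and called *jobs*. Each edge gives a forward and a backward *arc* with the usual residual capacities, and an arc is *open* if its residual capacity is positive. The residual capacity $r_i$ of job $i$ is its *remaining load*. Every node other than $s$ has a fixed ordered *list* of the arcs leaving it.

A *search for job $i$* fails at once if $r_i=0$. Otherwise it marks $s$, crosses edge $i$, and continues by DFS. On reaching a node, it marks the node, scans the node's list from the beginning, and recursively follows each open arc to an unmarked node. It succeeds when it reaches $t$. Marks are erased between searches. A job is *finished* if its search fails.

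The *DFS algorithm* starts from the zero flow and repeats the following steps until all jobs are finished.

1. Select an unfinished job $i$.
2. Send as much flow as possible along the path found by the search for $i$.

If the algorithm terminates, no augmenting path remains and the flow is maximum. Always selecting the first unfinished job gives ordinary DFS from the source.

**Observation 1.** *A finished job stays finished.*

Remaining loads never increase. If the search fails with $r_i>0$, then every open arc out of the set of nodes it visited, other than $s$, leads to $s$. No augmenting path can enter this set, so the flow on its incident edges never changes again.

The next lemma is a counting version of the termination theorem for DFS in [3].

**Lemma 1.** *Let $B$ be the number of simple $s$-$t$ paths when edge directions are ignored. No job can be selected more than $B$ times in a row.*

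*Proof.* Order the paths that start with edge $i$ according to the list of the node where they first diverge. Suppose that two consecutive augmentations belong to job $i$. Let $P$ be the path of the first, and let $a$ be the first arc of $P$ that it saturates. Since the job is still unfinished, $a$ is not edge $i$.

Only the arcs of $P$ and their reverses change residual capacity. The arcs of $P$ before $a$ stay open, and the reverse of an arc of $P$ points to a marked node when it is scanned. Hence the second search repeats the first until it scans $a$, which it now skips. Its path must then leave $P$, at or before the tail of $a$, by a later arc. The paths are therefore strictly increasing in our order. $\square$

**Definition 1.** *A* schedule *is an infinite sequence $\sigma$ over $\{1,\dots,k\}$ in which every job occurs infinitely often. The algorithm follows $\sigma$ by selecting its entries in order and skipping finished jobs. The schedule is* safe *if this terminates for every network with $k$ jobs and every choice of lists.*

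The *round-robin* schedule is $1,\dots,k,1,\dots,k,\dots$. For a set $S$ of jobs, let $\sigma_S$ be obtained from $\sigma$ by deleting the entries outside $S$.

**Theorem 1.** *A schedule $\sigma$ is safe if and only if, for every set $S$ of at least two jobs, $\sigma_S$ contains arbitrarily long stretches of equal consecutive entries.*

*Proof of sufficiency.* In an infinite run, let $S$ be the set of jobs that never finish. By Observation 1, $S$ is nonempty, and from some point on the selections form a tail of $\sigma_S$. This tail contains $B+1$ equal consecutive entries, trivially if $|S|=1$ and by hypothesis otherwise. This contradicts Lemma 1. $\square$

Necessity is proved in Section 4.1.

For comparison, breadth-first search needs no condition on the order of the jobs. If each augmentation uses a shortest path starting with the selected job, then distances to $t$ in the residual graph without $s$ never decrease. The argument of Edmonds and Karp [5] then gives $O(nm)$ augmentations for $n$ nodes and $m$ edges.

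## 3 The DFS Algorithm with Fair Selection

### 3.1 Fair Runs and Counter Machines

**Definition 2.** *A run is $K$-fair if, for as long as no job is finished, no job is selected more than $K$ times in a row.*

A *counter machine* has finitely many counters holding nonnegative integers, and finitely many numbered instructions of two kinds:

- increment counter $c$ and go to $j'$;
- if $c>0$, decrement $c$ and go to $j'$, and otherwise go to $j''$.

Each target is an instruction or the symbol *halt*. On input $N$, the machine starts at instruction 1, with $N$ in counter $c_1$ and zero in the others. There is a counter machine for which it is undecidable, given $N$, whether it halts [9].

Our main result is the following.

**Theorem 2.** *For every counter machine $M$ and all integers $k\ge2$ and $K\ge1$, there are an integer $C$ and a graph with $k$ jobs, fixed lists and three distinguished edges that have the following property. Let $\alpha\in(0,1)$ be irrational, and let $N\ge0$ and $U\ge C(N+1)$ be integers. Give the distinguished edges capacities $1$, $\alpha$ and $N$, the jobs capacity $U$, and all other edges capacity $kU$. Then the maximum flow value is $kU$, and:*

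*(i) if $M$ halts on $N$, every $K$-fair run terminates, after at least as many augmentations as $M$ takes steps;*

*(ii) otherwise, every $K$-fair run is infinite, and its flow value stays below $C(N+1)$.*

The proof has three stages. We first make a search read and write real-valued registers. We then make a fair run execute a program, regardless of which job is selected when. Finally, we write a program that can simulate infinitely many steps of $M$ with a finite amount of flow.

### 3.2 Registers and Decision Trees

A *register* holds a nonnegative real number. An *input register* has a given initial value, and all other registers start at zero.

**Definition 3.** *A* decision tree *is a finite rooted tree whose internal nodes are of two kinds. A node* take$(x)$ *has a success child and a failure child. A node* put$(x)$ *has one child, and its register $x$ must not be an input register. No register may occur twice on a path from the root to a leaf.*

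Give each job $i$ a decision tree $T_i$. When $r_i>0$, a *move* of job $i$ walks down $T_i$ from the root. At take$(x)$ it goes to the success child if $x>0$, and to the failure child otherwise. The *amount* $\theta$ of the move is the minimum of $r_i$ and the registers successfully taken. The move subtracts $\theta$ from $r_i$ and from these registers, and adds $\theta$ to every register put along the walk.

**Lemma 2.** *For any decision trees $T_1,\dots,T_k$ there is a graph with lists, having one edge for each input register, with the following property. Give each such edge the initial value of its register as capacity, give the jobs capacity $U>0$, and give all other edges capacity $kU$. Then throughout any run, job $i$ is unfinished exactly when $r_i>0$, and an augmentation for job $i$ performs a move of job $i$.*

*Proof.* Consider a register $x$ that occurs in $\lambda$ takes and $\mu$ puts over all the trees. Number its takes, and separately its puts, starting from 1. The gadget for $x$ has nodes
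$$p,\quad q,\quad v_0,\dots,v_{2\lambda},\quad w_1,\dots,w_\mu,$$
and we write $w_0=q$.

The nodes $p$ and $q$ are joined by a *register edge*, whose arcs we denote by $p\Rightarrow q$ and $q\Rightarrow p$. For an input register this edge is $(p,q)$, with the initial value as its capacity. For any other register it is $(q,p)$, with capacity $kU$. In both cases, the value of $x$ is represented by the residual capacity of $p\Rightarrow q$.

The lists begin as follows. Each entry other than a register arc is the forward arc of a separate *plain* edge of capacity $kU$ to the node named. All remaining backward arcs go at the ends of the lists, in any order.

| Node | Beginning of its list |
|---|---|
| $p$ | $p\Rightarrow q,\ v_0,\ v_1,\dots,v_{2\lambda}$ |
| $q$ | $q\Rightarrow p,\ v_1,\dots,v_{2\lambda}$ |
| $v_0$ | $p,\ w_1,\dots,w_\mu$ |
| $v_j$ for $j\ge1$ | $v_{j-1},\ q,\ \mathrm{exit}(v_j)$ |
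| $w_j$ for $j\ge1$ | $w_{j-1},\ \mathrm{exit}(w_j)$ |

Each tree node has an *entry* in the graph. The entry of the $j$th take of $x$ is $v_{2j-2}$, the entry of its $j$th put is $w_{j-1}$, and the entry of a leaf is $t$. The nodes $\mathrm{exit}(v_{2j-1})$ and $\mathrm{exit}(v_{2j})$ are the entries of the success child and the failure child of the $j$th take, respectively. The node $\mathrm{exit}(w_j)$ is the entry of the child of the $j$th put. Job $i$ leads from $s$ to the entry of the root of $T_i$.

Suppose $r_i>0$. The current flow value $F$ is at most $kU-r_i$. No edge carries more than $F$, since an augmentation by $\theta$ adds at most $\theta$ to any edge. Hence the forward arc of every edge of capacity $kU$ has residual capacity at least $r_i$.

Now let the search arrive at an entry in a gadget with no marked nodes. Reading off the table, it visits the following nodes.

- For the $j$th take, when $x>0$: $\ v_{2j-2},\dots,v_0,\ p,\ q,\ v_{2j-1}$. This uses $p\Rightarrow q$.
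- For the $j$th take, when $x=0$: $\ v_{2j-2},\dots,v_0,\ p,\ v_{2j-1},\ q,\ v_{2j}$. This uses only plain edges.
- For the $j$th put: $\ w_{j-1},\dots,w_0,\ p,\ v_0,\ w_j$. This uses $q\Rightarrow p$, the forward arc of an edge of capacity $kU$.

In effect, the marks left on the way down a chain record which tree node is being served. In each case the search leaves the last node by its exit arc, and so arrives at the entry of the correct child. No register repeats along the walk, so this entry is either $t$ or a node of another unmarked gadget.

The search therefore follows the walk in $T_i$ and reaches $t$ without backtracking. The bottleneck of its path is the amount $\theta$ of the move, and augmenting changes the registers as the move requires. $\square$

### 3.3 Programs

#### 3.3.1 Tokens and Cost

Control in our programs is carried by a *token*, which is a real number $\delta\ge0$. A program acts on registers and, if it ends, returns a token. With token $0$, every program does nothing and returns $0$. With token $\delta>0$, the statements have the following meanings.

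- **skip** returns $\delta$.
- **drop** returns $0$.
- **put** $x$ adds $\delta$ to the non-input register $x$ and returns $\delta$.
- $A;B$ runs $A$, and then runs $B$ with the token returned by $A$.
- **if** $x$ **then** $A$ **else** $B$ first *tests* $x$: it sets $\theta=\min(\delta,x)$ and subtracts $\theta$ from $x$. It then runs $A$ with token $\theta$, runs $B$ with token $\delta-\theta$, and returns the sum of the two results.
- **while** $x$ **do** $A$ repeats the following for as long as $\delta>0$: test $x$ as above, set $\delta-\theta$ aside, run $A$ with token $\theta$, and replace $\delta$ by the result. It returns the total set aside.

A test behaves like an ordinary "decrement if positive" when $x$ is an integer multiple of $\delta$. When $0<x<\delta$, it splits the token.

A *step* is a **skip**, a **drop**, a **put** or a test performed with a positive token, and its *cost* is that token. The cost of an execution is the sum of the costs of its steps. An infinite execution may have finite cost.

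**Observation 2.** *Suppose that $A$ does not mention $x$ and returns each token it is given. Start* **while** $x$ **do** $A$ *with token $\delta>0$ and $x=\xi$. The loop runs $A$ with token $\delta$ exactly $\lfloor\xi/\delta\rfloor$ times, and then once with token $\xi\bmod\delta$ if this is positive. It leaves $x=0$ and returns $\delta$. Its own tests cost $\delta+\xi$ in total.*

For the last assertion, note that the first test costs $\delta$ and that each later test costs the token of the preceding iteration.

#### 3.3.2 From Programs to Decision Trees

We store tokens in additional registers called *flags*. Each job has an ordered sequence of *rules*, at most one for each flag. A rule for flag $g$ has one of two forms.

- $g\to X$: take $g$, and put each register of the set $X$.
- $g\to(x\,?\,g_1:g_2)$: take $g$ and then take $x$. Put $g_1$ if the take of $x$ succeeds, and put $g_2$ if it fails.

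The job's tree tries to take the flags in the order of their rules. At the first success, it completes that rule and reaches a leaf. If all the flags are zero, it reaches a leaf without putting anything. Thus a move applies the job's first rule whose flag is positive.

**Observation 3.** *Once all flags are zero, the run terminates within $k$ further moves.*

Indeed, a move of job $i$ then has amount $r_i$ and changes no register.

For a program $P$ with entry flag $g$ and exit flag $h$, we define a *block* of rules $R_i(P,g,h)$ for job $i$. The flags $g_1$, $g_2$ and $d_{j,l}$ below are new for each statement and are shared by all jobs.

| $P$ | $R_i(P,g,h)$ |
|---|---|
| **skip** | $g\to\{h\}$ |
| **drop** | $g\to\emptyset$ |
| **put** $x$ | $g\to\{x,h\}$ |
| $A;B$ | $R_i(A,g,g_1),\ \ R_i(B,g_1,h)$ |
| **if** $x$ **then** $A$ **else** $B$ | $g\to(x\,?\,g_1:g_2),\ \ R_i(A,g_1,h),\ \ R_i(B,g_2,h)$ |

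For **while** $x$ **do** $A$, the block consists of the following, in order:

1. $d_{j,l}\to\{g\}$ for all jobs $j\ne i$ and all $1\le l\le K$;
2. $g\to(x\,?\,g_1:h)$;
3. $R_i(A,g_1,g_2)$;
4. $g_2\to\{d_{i,1}\}$;
5. $d_{i,l}\to\{d_{i,l+1}\}$ for $l=1,\dots,K-1$;
6. $d_{i,K}\to\emptyset$.

We call $d_{i,1},\dots,d_{i,K}$ a *delay line*, and an application of rule 6 an *overflow*. This is where we need a second job. A single move cannot put a flag that it has already tried to take, so it cannot send the token back to the top of the loop. Instead, job $i$ leaves the token in its delay line, where any other job will find it before looking at $g$.

Call a program *complete* if it has the form **skip**; $P$; **drop**. Its entry flag is an input register of value 1, which no rule puts, and its exit flag is never used. Every flag put by a rule has its own rule later in the same job's sequence, and every rule mentions at most one program register. The resulting trees therefore satisfy Definition 3, and Lemma 2 turns them into a network.

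**Lemma 3.** *Suppose that a complete program, started with token 1, has an execution of finite cost $\Gamma$, and let $U>(K+2)\Gamma$. Consider any run on its network, up to the end of the execution or the first overflow, if either occurs.*

*(a) The moves carry out the steps of the execution in order, using finitely many moves, and at least one, for each step. If the execution ends, all flags are then zero.*

*(b) The flow value is at most $(K+2)\Gamma$, and no job finishes.*

*(c) An overflow is the last of $K+1$ consecutive moves of one job, and it empties that job's delay line.*

*Proof.* First ignore the remaining loads when computing the amounts of moves. The *flags of a block* are those with a rule in it. They are the same for all jobs. We prove the following claim by induction on the structure of a subprogram $P$ with entry flag $g$ and exit flag $h$.

> Suppose that $g=\delta$, that the other flags of the block are zero, and that every flag preceding the block in any job's sequence is zero. Then, barring an overflow, the next moves execute $P$ with token $\delta$. If $P$ returns $\delta'$, these moves leave all flags of the block zero, add $\delta'$ to $h$, and change no other flag.

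The claim is trivial for $\delta=0$, so let $\delta>0$. Each of **skip**, **drop** and **put** takes one move of amount $\delta$. For $A;B$, apply the claim to $A$. When $A$ ends, its flags are zero and $g_1$ holds its result, so the claim applies to $B$.

Consider a test. If $x\ge\delta$ or $x=0$, one move transfers the whole token to the correct flag and updates $x$. If $0<x<\delta$, the first move transfers $\theta=x$ to the success flag and empties $x$. The flag $g$ is then still the first positive flag for every job, so the next move transfers $\delta-\theta$ to the failure flag. In all cases the amounts sum to $\delta$.

For an **if** statement, the claim applies to $A$ after the test, because the rule for $g_2$ comes after the block of $A$. When $A$ ends, the claim applies to $B$. Both results are added to $h$.

For a **while** statement, the test adds the part set aside to $h$. The flag $g$ and all the delay lines of this loop are then zero, so the claim applies to $A$. When $A$ ends, the only flag of the block that can be positive is $g_2$. If it is zero, the loop is over. Otherwise the next selected job, say $i$, moves the whole token to $d_{i,1}$. Each further consecutive selection of $i$ advances it, and the $(K+1)$st of these moves would be an overflow. If another job is selected before then, it moves the whole token to $g$, and the next iteration begins. This proves the claim, and with it (a) and (c).

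A step of cost $\delta$ uses moves of total amount $\delta$. A token $\delta$ returned by a loop body uses at most $K+1$ moves of amount $\delta$ to reach $g$ or to overflow. We charge these moves to the next test of that loop in the execution, which costs $\delta$. The total amount is therefore at most $(K+2)\Gamma<U$. Hence the remaining loads stay positive and never determine the amount of a move. This justifies ignoring them, and proves (b). $\square$

### 3.4 Simulation at Finite Cost

We represent a counter value $n$ by $n\delta$, where $\delta$ is the current token. To keep the cost finite, we shrink the token after each instruction and convert all stored values to the new unit.

The program has input registers $x_\alpha=\alpha$ and $x_N=N$, and auxiliary registers $y$ and $z$. It also has a register for each counter of $M$, a register $b_j$ for each instruction $j$, and a register $go$. We call the registers of these last three kinds *scaled*, and give each scaled register $x$ a twin $x'$.

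Let GOTO($j$) be (**put** $b_j$; **put** $go$), and let GOTO(*halt*) be **skip**. According to the kind of instruction $j$, let $I_j$ be

> **put** $c$; GOTO($j'$)  or  **if** $c$ **then** GOTO($j'$) **else** GOTO($j''$).

The program is as follows, where "for each" abbreviates a fixed sequence of statements.

```
STEP:    if b_1 then I_1 else (if b_2 then I_2 else ( ... else skip))

SHRINK:  for each scaled x:  (while x do (if y then (put y; put x') else skip));
         (if y then skip else (put y; drop));
         for each scaled x:  (while x' do put x)

REDUCE:  (while y do ((while z do skip); put z));
         (while z do put y)

MAIN:    skip;
         (if x_α then put y else skip);  (while x_N do put c_1);  GOTO(1);
         (while go do (STEP; SHRINK; REDUCE));
         drop
```

**Lemma 4.** *Start SHRINK with token $\delta$ and $y=\eta$, where $0<\eta<\delta$. Suppose that each scaled register $x$ holds $n_x\delta$ for an integer $n_x$, and that the twins are zero. Then SHRINK returns $\eta$. It leaves $y=\delta-\eta$, each scaled $x$ equal to $n_x\eta$, and the twins zero. Its cost is $O(\delta\sum_x(n_x+1))$.*

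*Proof.* In the first line, the loop for $x$ runs its body $n_x$ times with token $\delta$. Each time, the test empties $y$ and splits the token into $\eta$ and $\delta-\eta$. The first part restores $y$ and adds $\eta$ to $x'$, and the two parts then rejoin. Thus $x$ becomes $0$ and $x'$ becomes $n_x\eta$.

The second line splits the token in the same way, stores the part $\delta-\eta$ in $y$, and returns only $\eta$. The third line moves each $x'$ back to $x$. The cost bound follows from Observation 2, since each execution of a loop body costs at most $3\delta$. $\square$

**Lemma 5.** *Start REDUCE with token $\eta>0$, $z=0$ and $y=\xi$, where $\xi$ is not an integer multiple of $\eta$. Then it returns $\eta$, leaves $y=\xi\bmod\eta$ and $z=0$, and costs $O(\eta+\xi)$.*

*Proof.* With token $\theta$, the body of the first loop empties $z$, sets $z=\theta$, and returns $\theta$. By Observation 2, it costs $2\theta$ plus twice the previous value of $z$. The tokens given to this body sum to $\xi$, and the last one is $\xi\bmod\eta$. The first loop therefore costs at most $\eta+5\xi$, and leaves $y=0$ and $z=\xi\bmod\eta$. The second loop moves $z$ to $y$ at cost at most $3\eta$. $\square$

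**Lemma 6.** *For irrational $\alpha\in(0,1)$, the main loop of MAIN, started with token 1, runs its body once for each step of $M$ on input $N$. The execution ends if and only if $M$ halts. In either case its cost is at most $C_0(N+1)$, where $C_0$ depends only on $M$.*

*Proof.* Define the Euclidean remainders
$$\delta_0=1,\qquad \delta_1=\alpha,\qquad \delta_{n+2}=\delta_n\bmod\delta_{n+1}.$$
The ratio of consecutive terms is always irrational, so the sequence is positive and strictly decreasing. Moreover $\delta_n\ge\delta_{n+1}+\delta_{n+2}>2\delta_{n+2}$, which gives $\delta_n\le2^{-\lfloor n/2\rfloor}$.

Call the iterations of the main loop *rounds*, numbered from 0. We claim that if $M$ has not halted after $n$ steps, then round $n$ begins in the following state.

- The token is $\delta_n$, and $y=\delta_{n+1}$.
- We have $go=b_j=\delta_n$, where $j$ is the next instruction of $M$.
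- Each counter register holds $\delta_n$ times the value of its counter.
- All other program registers are zero.

The statements before the main loop establish this for $n=0$. In round $n$, the test of $go$ empties that register and passes on the whole token. Every register tested by STEP is an integer multiple of $\delta_n$, so the token is not split, and STEP performs instruction $j$. It refills $go$ unless $M$ halts.

By Lemma 4, SHRINK changes the token and the unit to $\delta_{n+1}$ and sets $y=\delta_n-\delta_{n+1}$. By Lemma 5, REDUCE then sets $y=\delta_{n+2}$. This proves the claim for $n+1$. If $M$ has halted, then $go=0$ and the program ends.

The statements outside the rounds cost $O(N+1)$. After STEP in round $n$, the scaled registers hold at most $N+n+3$ units in total. The round therefore costs $O((N+n+1)\delta_n)$, with a constant depending only on $M$. Finally,
$$\sum_{n\ge0}(N+n+1)\,2^{-\lfloor n/2\rfloor}=O(N+1).\qquad\square$$

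*Proof of Theorem 2.* Take the network of MAIN and an integer $C>(K+2)C_0$. The distinguished edges are the register edges of the entry flag, of $x_\alpha$ and of $x_N$.

In each job's tree, the walk on which every take fails contains no put. It corresponds to a path that uses only the job's edge and plain edges. Sending $U$ along each of these $k$ paths saturates all jobs, so the maximum flow value is $kU$.

By Lemma 3(b) and (c), a $K$-fair run has no overflow, so it carries out the execution of MAIN. If $M$ halts, then Lemma 6, Lemma 3(a) and Observation 3 give (i). Otherwise the execution has infinitely many steps, and Lemma 3(a) and (b) give (ii). $\square$

## 4 Consequences for Termination

### 4.1 Schedules

*Proof of necessity in Theorem 1.* Suppose that $|S|\ge2$ and that $\sigma_S$ never has more than $K$ equal consecutive entries. Apply Theorem 2 with the jobs of $S$ and a machine that never halts. The run following $\sigma_S$ is $K$-fair, and hence infinite. Now add the jobs outside $S$ as edges from $s$ to $t$ of capacity zero. They are always skipped, so $\sigma$ produces the same infinite run. $\square$

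Round-robin runs are 1-fair, so Theorem 2 also gives the following.

**Corollary 1.** *Fix an irrational $\alpha\in(0,1)$. There is a fixed graph with two jobs and fixed lists, in which one edge has capacity $\alpha$, such that it is undecidable, given integer capacities for the other edges, whether the round-robin DFS algorithm terminates. No computable function of these integers bounds the number of augmentations in the runs that terminate.*

*Proof.* Choose $M$ with an undecidable halting problem, and set $U=C(N+1)$. The first statement is then immediate. By Theorem 2(i), a computable bound on terminating runs would also bound the halting computations of $M$, and so would decide whether $M$ halts. $\square$

### 4.2 Other Selection Rules

The guarantee of [3] for the GS algorithm covers every order of the jobs. We now show that one cannot decide whether a given network has the same guarantee for the DFS algorithm. We also treat a selection rule that depends only on the current flow. Let $\rho=(\sqrt5-1)/2$.

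**Theorem 3.** *For every counter machine $M$ there are an integer $C$ and a graph with two jobs and fixed lists such that, with capacities as in Theorem 2 for $k=2$ and $\alpha=\rho$, the following are equivalent.*

*(i) $M$ halts on $N$.*

*(ii) Every run of the DFS algorithm terminates, however jobs are selected.*

*(iii) The run that always selects an unfinished job of largest remaining load terminates, under any given rule for breaking ties.*

*In particular, properties (ii) and (iii) are undecidable.*

*Proof.* For $\alpha=\rho$ we have $\delta_n=\rho^n$ and $\delta_n-\delta_{n+1}=\delta_{n+2}$. We may therefore delete REDUCE from MAIN, and Lemma 6 remains true. Build the network of this shorter program with $K=5$, and choose $C$ as before. Clearly (ii) implies (iii).

Assume (i). A run without an overflow terminates by Lemma 3 and Observation 3. Consider instead the first overflow of a run, in some loop $W$. By the proof of Lemma 3, a positive flag outside the delay line must hold either a part of a token split by an **if** statement enclosing $W$, or an amount set aside by $W$ or by a loop enclosing it. No loop of our program lies inside an **if** statement. Also, each loop tests only integer multiples of its token, so it sets nothing aside before its final test. The overflow therefore leaves all flags zero, and the run terminates by Observation 3. This proves (ii).

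Now assume that $M$ does not halt, and consider the run in (iii). By Lemma 3, it is infinite unless it overflows. Count the moves before the main loop as part of round 0, and the moves returning the token to the top of that loop as part of the round just completed. Before any overflow, every move of round $n$ has amount $\rho^n$, $\rho^{n+1}$ or $\rho^{n+2}$. Each round has at least five moves, since the second line of SHRINK alone takes five. Hence the five moves following a move of round $n$ have total amount at least
$$5\rho^{n+3}>\rho^n.$$

A first overflow would lie in a maximal stretch of consecutive moves of one job, say job 1, and would be at least the sixth move of that stretch. The loads start equal, so this stretch does not begin the run. It thus follows a move of job 2, in some round $n$. Before that move $r_2\ge r_1$, so after it $r_1-r_2\le\rho^n$. After five moves of job 1 we have $r_1<r_2$. Job 2 is unfinished by Lemma 3(b), so it is selected next, a contradiction. Hence the run is infinite, and (iii) fails. $\square$

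### 4.3 Bipartite Instances

Finally, we return to the setting of the GS algorithm. In a *bipartite instance*, each job has a load and ranks its acceptable machines, and each machine has a capacity and ranks the jobs.

The associated network has an edge from the source to each job node, and from that node to each acceptable machine, all with the job's load as capacity. Each machine has an edge to the sink with the machine's capacity. The lists follow the preferences. A job tries its machines from best to worst. A machine tries the sink first, and then its jobs from worst to best, which is the order in which the GS algorithm would reject them.

**Corollary 2.** *Fix an irrational $\alpha\in(0,1)$. It is undecidable whether the round-robin DFS algorithm terminates on a bipartite instance with loads and capacities in $\mathbb Z+\mathbb Z\alpha$, even if each job accepts at most two machines.*

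*Proof.* We apply the standard reduction from capacitated flow to transportation (see [1]) to the network $G$ of Corollary 1. Write $u_e$ for the capacity of edge $e$.

Create a machine $\bar v$ for each node $v\ne s$. The capacity of $\bar t$ is $2U$, and that of any other $\bar v$ is the total capacity of the edges leaving $v$. For each edge $e=(v,w)$, create a job $\bar e$ with load $u_e$. If $v=s$, this job accepts only $\bar w$. Otherwise it accepts $\bar v$ first and $\bar w$ second. Machine $\bar v$ ranks its jobs so that the order from worst to best is the order of the list of $v$. Number the two jobs that come from source edges last.

In the first pass, each other job $\bar e$ places its whole load on its first choice and is finished. This fills every machine except $\bar t$, and these machines stay full. From then on, only the last two jobs are selected.

Represent a flow $f$ in $G$ by placing $f_e$ units of $\bar e$ on $\bar w$, for each $e=(v,w)$. The other $u_e-f_e$ units are on $\bar v$, or are unassigned if $v=s$. The assignment just obtained represents the zero flow. Apart from arcs into the source or out of the sink, which searches never follow, the residual graph is that of $G$ with every edge subdivided and one arc added from $\bar t$ to the sink. The added arc has residual capacity $r_1+r_2$, so it never reduces the amount of an augmentation.

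Subdivision does not affect the path found by DFS, since a search that enters a subdividing node whose far end is marked returns immediately. The rest of the run therefore reproduces the round-robin run on $G$. $\square$

On these same instances, with the same preferences, the GS algorithm terminates in whatever order the jobs are selected [3, Theorem 2], leaving unassigned any load that all acceptable machines reject.

## References

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

[2] S. Backman and T. Huynh. Transfinite Ford-Fulkerson on a finite network. arXiv:1504.04363, 2015.

[3] B.C. Dean, M.X. Goemans, and N. Immorlica. Finite termination of "augmenting path" algorithms in the presence of irrational problem data. In *Proceedings of the 14th European Symposium on Algorithms*, 2006.

[4] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, 2015.

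[5] J. Edmonds and R.M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.

[6] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015.

[7] L.R. Ford and D.R. Fulkerson. *Flows in Networks.* Princeton University Press, 1962.

[8] N. Megiddo and Z. Galil. On Fulkerson's conjecture about consistent labeling processes. *Mathematics of Operations Research*, 4(3):265–267, 1979.

[9] M.L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[10] J.L. Peterson. *Petri Net Theory and the Modeling of Systems.* Prentice-Hall, 1981.

[11] M. Queyranne. Theoretical efficiency of the algorithm "capacity" for the maximum flow problem. *Mathematics of Operations Research*, 5(2):258–266, 1980.

[12] A. Tucker. A note on convergence of the Ford-Fulkerson flow algorithm. *Mathematics of Operations Research*, 2(2):143–144, 1977.

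[13] U. Zwick. The smallest networks on which the Ford-Fulkerson maximum flow procedure may fail to terminate. *Theoretical Computer Science*, 148:165–170, 1995.
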